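\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem,geometry}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{step}{Step}

\title{Whose Hand Moves Policy? A Short Proof of the Equilibrium Characterization under Bureaucratic Influence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When does a politician pander if a bureaucrat may overrule him? Lodato, Mavridis, and Vaccari answer this question in a two-period agency model by characterizing five classes of informative pure-strategy equilibria. Their proof takes 29 steps. We give one four-step argument for all five classes, assuming, as they implicitly do, independent draws and atomless rents. The argument recovers their existence conditions where these are correct and repairs them elsewhere. In particular, two of their five lists contain conditions that are not necessary, as we show by example. Under their conventions on strategies and off-path beliefs, the five classes exhaust the informative equilibria at every interior level of bureaucratic influence. This removes an upper bound from the original theorem.
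\end{abstract}

\begin{quote}
\textit{A dependence on the people is, no doubt, the primary control on the government; but experience has taught mankind the necessity of auxiliary precautions.}
\begin{flushright}
James Madison, \textit{The Federalist} No.~51, 1788.
\end{flushright}
\end{quote}

\section{Introduction}

Voters judge politicians by policies that politicians do not fully control. When a bureaucrat can overturn a proposal, she affects both today's policy and the inference that decides who governs tomorrow. A politician who is tempted to choose the wrong policy in order to stay in office must anticipate her response.

\citet{LMV}, henceforth LMV, study this problem with a politician and a bureaucrat who may each be good or bad. Their main theorem, stated as their Propositions~1--6, concerns pure-strategy equilibria in which the policy disliked by bad policymakers is good news about the incumbent. It gives existence conditions for five classes of such equilibria. It also says that these classes contain all pandering and non-pandering equilibria, and all informative equilibria if bureaucratic influence is small enough. The proof compares expected payoffs class by class, type by type, and state by state, in 29 steps with separate calculations of beliefs. We know of no other proof.\footnote{Our references to LMV's propositions and steps concern the version of arXiv:2402.17526 with five classes of equilibria. We have not compared it with the journal text.}

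We prove the characterization in four steps that apply to every class at once. The first-period policy is binary and decides the election. Each policymaker therefore needs to know only how much he prefers one policy to the other, his \emph{stake}, and how much his proposal changes its probability, his \emph{leverage}. All stakes follow from one formula for second-period policy, and the politician's leverage follows from one more. The same leverage determines whether policy is informative to the voter. No continuation value of a bureaucrat and no posterior of the voter has to be written out.

The theorem cannot be proved exactly as printed, because parts of it are false. We obtain LMV's Proposition~1 unchanged. Their Propositions~2--4 need adjustments at ties, and Propositions~3 and~4 need a lower bound on office rents that the original proof takes for granted. Their Propositions~4 and~5 list conditions that are not necessary even away from ties. We prove exact conditions for all five classes and give counterexamples to the superfluous ones. We also prove completeness without an upper bound on bureaucratic influence. Like LMV, we treat draws as independent and rents as atomless. For completeness we use their conventions that good policymakers ignore rent draws and that an unexpected proposal is attributed to a bad politician.

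The model, the equilibrium classes, and the threshold formulas are due to LMV. Their appendix also contains two ingredients of our argument. It observes that a good politician's gain from re-election does not depend on the bureaucrat's type. In Steps~23 and~26 it arrives at a product form for his payoff comparison in one state, and in the latter step it interprets a factor through implementation probabilities. Our contribution is to start from this product form, apply it to all policymakers and classes, and reuse it for the voter's inference.

The remaining ideas are standard. We read the policy rule as a random dictatorship, in the sense of \citet{Gibbard}. The rent cutoff of a bad politician is familiar from \citet[Chapter~3]{Besley}. Pandering is studied by \citet{CHS} and \citet{MT}, and with state-specific costs of mistakes by \citet{MerzoniTrombetta}. \citet{FS}, \citet{Ujhelyi}, and \citet{MR} examine accountability when judges or bureaucrats also affect policy. Our proofs invoke no result from these works or from LMV.

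Section~\ref{sec:model} sets out the model. Section~\ref{sec:eq} states the characterization and compares it with the original. Section~\ref{sec:appl} uses the same method to recover two of LMV's results on welfare and selection, and Section~\ref{sec:concl} closes. The Appendix contains every proof.

\section{The model}\label{sec:model}

A politician ($P$, he), a bureaucrat ($B$, she), and a voter interact in periods $t=1,2$. They share a discount factor $\delta\in(0,1]$. All random draws are independent.

\emph{State.---} The state $s_t\in\{x,y\}$ equals $x$ with probability $\rho\in(0,1)$. Only the two policymakers, $P$ and $B$, see it.

\emph{Policymaking.---} In each period $P$ proposes $x$ or $y$. Having seen his proposal, $B$ answers with her own. A common proposal becomes the policy $p_t$. After a disagreement, $B$ prevails with probability $\lambda\in(0,1)$ and $P$ prevails otherwise.

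\emph{Election.---} Between periods the voter sees $p_1$ and nothing else. The voter then retains $P$ or replaces him with a challenger. The bureaucrat stays.

\emph{Types.---} Each policymaker is good ($g$) or bad ($b$), and this type is private and permanent. The incumbent and the challenger are each good with probability $\pi\in(0,1)$. The bureaucrat is good with probability $\beta\in(0,1)$.

\emph{Payoffs.---} The voter and all good policymakers, in or out of office, receive $v(p_t,s_t)$. They prefer policy to match the state, so $d_s:=v(x,s)-v(y,s)$ satisfies $d_x>0>d_y$. A bad policymaker $j$ in office receives a rent $r_t^j$ if $p_t=y$ and no such rent if $p_t=x$. This rent is privately observed at the start of period $t$ and has an atomless distribution with support $[0,\bar R_t^j]$. Either type of politician also receives $E\in\mathbb R$ per period in office. A bad politician out of office receives zero. We write $F^j$ for the distribution function of $r_1^j$, $\mu^j$ for the mean of $r_2^j$, and $\bar R$ for $\bar R_1^P$.

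\emph{Solution concept.---} We study pure-strategy perfect Bayesian equilibria and identify strategies that differ only on a null set of rents. Two conventions apply.
\begin{itemize}[noitemsep,leftmargin=3em]
\item[(C1)] Good policymakers do not condition on rent draws.
\item[(C2)] The bureaucrat attributes to a bad politician any first-period proposal that a good one would not make in that state, even off the equilibrium path.
\end{itemize}

\subsection{Discussion of the model}

We have made explicit the assumptions that LMV use without listing. Their calculations rely on independence and equate $\Pr(r_1^j<z)$ with $F^j(z)$. Their good policymakers never use the payoff-irrelevant rent draw as a randomizing device, which is (C1). Their formulas for the bureaucrat's beliefs impose (C2). The two conventions matter only for completeness: Appendix~\ref{app:examples} shows that the existence results hold without them, and that completeness fails without (C2).

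\section{Equilibrium analysis}\label{sec:eq}

From now on, states and proposals refer to period~1 unless we say otherwise.

\begin{definition}
An equilibrium is informative (IE) if the voter's belief that the incumbent is good exceeds $\pi$ after $p_1=x$. An IE is pandering (PE) if the good politician proposes $x$ in state $y$. It is non-pandering (NPE) if he matches both states.
\end{definition}

In each state, call the good politician's proposal \emph{expected} and the other proposal \emph{revealing}. The next definition collects the features shared by all of LMV's classes.

\begin{definition}
An IE is regular if
\begin{itemize}[noitemsep]
\item the good politician proposes $x$ in state $x$;
\item the good bureaucrat matches the state, except possibly after the expected proposal in state $y$;
\item the bad bureaucrat answers the expected proposal with $y$, and her answer to the revealing proposal may depend on her rent but not on the state.
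\end{itemize}
\end{definition}

Two choices of the good policymakers remain, both in state $y$. Let $\sigma=1$ if the good politician proposes $x$ there, and $\sigma=0$ otherwise. Let $e=1$ if the good bureaucrat answers his proposal with $x$, and $e=0$ otherwise. The existence conditions involve the constants
\begin{gather*}
\Delta=-d_y/d_x,\qquad \kappa=\delta\rho(1-\lambda),\qquad G_s=d_s+\delta E+\kappa(1-\pi)d_x,\\
M=\delta(\mu^P+E),\qquad m=\delta\rho\lambda\mu^P,\qquad \xi=F^B(\kappa\pi\mu^B),\qquad w=\lambda(1-\beta)\xi .
\end{gather*}
The number $G_s$ will be the good politician's stake in policy $x$ in state $s$. Note that $G_x>G_y$. The politician's leverage will be $L_s$ on average and $K_s$ against a good bureaucrat. In state $x$ these are $L_x=1-\lambda-w$ and $K_x=1-\lambda$. Table~\ref{tab:classes} gives them in state $y$.

\begin{table}[ht]
\centering
\begin{tabular}{lccll}
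\toprule
Class & $\sigma$ & $e$ & $L_y$ & $K_y$\\
\midrule
PECB & 1 & 0 & $1-\lambda-w$ & $1-\lambda$\\
PEPB & 1 & 1 & $1-\lambda-w+\beta\lambda$ & $1$\\
NPE-SF & 0 & 0 & $1-\lambda+w$ & $1-\lambda$\\
NPE-SV & 0 & 1 & $1-\lambda+w-\beta\lambda$ & $1-2\lambda$\\
\bottomrule
\end{tabular}
\caption{The politician's leverage in state $y$. The classes are defined below.}
\label{tab:classes}
\end{table}

For each row, set
\begin{align}
\gamma_s&=\Pr\bigl[L_s(M-r_1^P)>\beta mK_s\bigr],\label{eq:gamma}\\
T&=\kappa(\Pi-\pi),\quad\text{where}\quad
\Pi=\frac{\pi}{\pi+(1-\pi)\bigl(1-|\sigma-\gamma_y|\bigr)},\label{eq:T}\\
I&=\rho(1-\gamma_x)L_x+(1-\rho)(\sigma-\gamma_y)L_y.\label{eq:I}
\end{align}
These are explicit functions of the primitives. In equilibrium, $\gamma_s$ is the probability that a bad politician proposes $x$, and $\Pi$ is the bureaucrat's belief after the expected proposal in state $y$. The number $I$ measures how much more often a good incumbent delivers $x$ than a bad one. When $L_s\ne0$, write $t_s=M-\beta mK_s/L_s$. Then $\gamma_s=F^P(t_s)$ if $L_s>0$, and $\gamma_s=1-F^P(t_s)$ if $L_s<0$. Each proposition below uses the row of its own class.

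\subsection{Pandering equilibria}

\begin{definition}
A regular PE has a correcting bureaucracy (PECB) if $e=0$ and the bad politician follows the same rule in both states. It has a pandering bureaucracy (PEPB) if $e=1$.
\end{definition}

\begin{proposition}\label{p:CB}
There is a PECB if and only if
\[
G_y\ge0,\qquad \Delta\ge T,\qquad L_x>0,\qquad \bar R>t_x .
\]
\end{proposition}

\begin{proposition}\label{p:PB}
There is a PEPB if and only if
\[
G_y\ge0,\qquad \Delta\le T,\qquad L_x\ge0 .
\]
These conditions imply $\bar R>t_y$.
\end{proposition}

In both classes the good politician must value re-election enough to accept a mistake today. Since $G_y$ falls with $\lambda$, bureaucratic influence makes this harder. The comparison of $\Delta$ with $T$ decides whether the good bureaucrat accepts the mistake too.

\subsection{Non-pandering equilibria}

\begin{definition}
A regular NPE has a stand-firm bureaucracy (NPE-SF) if $e=0$, and a subversive bureaucracy (NPE-SV) if $e=1$. An NPE-SV is forcing (NPE-FSV) if $G_y<0$, and administrative (NPE-ASV) if $G_y\ge0$.
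\end{definition}

\begin{proposition}\label{p:SF}
There is an NPE-SF if and only if
\[
G_y\le0\le G_x,\qquad \Delta\ge T,\qquad I>0 .
\]
\end{proposition}

\begin{proposition}\label{p:FSV}
There is an NPE-FSV if and only if
\[
G_y<0\le G_x,\qquad \Delta\le T,\qquad L_y\ge0,\qquad I>0 .
\]
\end{proposition}

\begin{proposition}\label{p:ASV}
There is an NPE-ASV if and only if
\[
G_y\ge0,\qquad \Delta\le T,\qquad L_x\ge0,\qquad L_yG_y\le0,\qquad I>0 .
\]
When $L_y<0$, the last condition follows from the others.
\end{proposition}

A subversive bureaucrat can make the politician's leverage negative. Proposing $y$ is then his best way to obtain $x$, so he can match the state and still pursue re-election.

\subsection{Characterization}

\begin{proposition}\label{p:all}
Under (C1) and (C2), for every $\lambda\in(0,1)$ and $E\in\mathbb R$, each IE is a PECB, a PEPB, an NPE-SF, an NPE-FSV, or an NPE-ASV. Each class contains at most one strategy profile.
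\end{proposition}

\subsection{Discussion of the original conditions}\label{sec:compare}

Propositions~\ref{p:CB}--\ref{p:all} carry the same numbers as in LMV, whose appendix gives the formal conditions. Their condition on office rents is the sign of $G_y$, their threshold for $\Delta$ is $T$, and their $\psi$ equals $\xi$. Their bound on $\mu^B$ in the pandering classes is $L_x>0$. For the non-pandering classes, put $n_x=\rho(1-\gamma_x)$ and $n_y=(1-\rho)\gamma_y$. Their condition $\rho>\hat\rho$ is $n_x>n_y$, and $I>0$ rearranges to their upper bound on $\psi$:
\[
\lambda(1-\beta)(n_x+n_y)\,\xi<(1-\lambda)(n_x-n_y)+e\beta\lambda n_y .
\]
Their lower bound on $\psi$ in the forcing class is $L_y\ge0$. The six statements compare as follows.

\begin{enumerate}
\item The conditions for a PECB are identical.

\item For a PEPB, LMV exclude the tie $L_x=0$, at which the equilibrium survives.

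\item For an NPE-SF, they exclude the tie $G_y=0$. They also list $\bar R>t_x$ and $n_x>n_y$, which follow from $I=n_xL_x-n_yL_y>0$ because $L_y\ge\max\{L_x,0\}$. They omit $G_x\ge0$ here and in the forcing class. Their proof presumes $\delta E+\kappa(1-\pi)d_x>0$, which implies it.

\item For an NPE-FSV, they add three conditions. One is $\lambda<\min\{1/(2\beta),\,2/(2+\beta)\}$. Apart from the tie $\lambda=1/(2\beta)$, it follows from ours, since $0\le L_y\le1-2\beta\lambda$ and $0<L_x+L_y=2-(2+\beta)\lambda$. The other two, $\bar R>t_y$ and $n_x\ge n_y$, are not necessary.

\item For an NPE-ASV, their proof treats $\lambda>1/2$ and presumes $M>0$. There their conditions imply ours, with $L_x>0>L_y$, and further require $t_y>0$. This requirement is not necessary.

\item They prove completeness among all IE only for $\lambda$ below a threshold. No threshold is needed.
\end{enumerate}

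Appendix~\ref{app:examples} gives the counterexamples for items 4 and 5. Both superfluous restrictions on $t_y$ have one source. A subversive bureaucrat needs $\Pi>\pi$, which in an NPE means $\gamma_y>0$, whereas LMV impose $\gamma_y<1$.

\section{Applications}\label{sec:appl}

This section adopts the specification that LMV use for their welfare and selection results.

\medskip
\noindent{\bf Assumption U.} All rents are uniform on $[0,2]$, and $\delta=d_x=-d_y=1$.

\subsection{Voter's welfare}

Under Assumption~U, $G_y$ changes sign at $\lambda=\ell:=1-(1-E)/[\rho(1-\pi)]$. The next result is LMV's Proposition~9.

\begin{proposition}\label{p:jump}
Let Assumption~U hold and $\ell\in(0,1)$. If play moves from a PECB to an NPE-SF as $\lambda$ crosses $\ell$, the voter's welfare jumps by
\[
(1-\rho)E\bigl[\pi(1-\ell)-(1-\pi)(1+\kappa\pi)w\bigr]>0,
\]
where $\kappa$ and $w$ are evaluated at $\ell$.
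\end{proposition}

The first term is the gain from the end of pandering. The second is the smaller loss from bad incumbents delivering the wrong policy more often.

\subsection{Electoral accountability}

Selection depends on behavior only through $I$, which gives LMV's Proposition~10.

\begin{proposition}\label{p:select}
Let Assumption~U hold and $E=1$. A PECB exists for every $\lambda\in(0,1)$, and in it the second-period politician is good with probability
\[
\pi+\tfrac12\pi(1-\pi)\beta\rho\lambda(1-\lambda).
\]
This probability rises with $\lambda$ up to $1/2$ and falls thereafter.
\end{proposition}

\section{Concluding remarks}\label{sec:concl}

LMV's classes arise from two binary choices in state $y$, one by each good policymaker. These choices fix the politician's leverage, and with it the bad politician's behavior and the voter's inference. The argument is short because the two policymakers' types enter second-period policy additively. If their qualities were complements, the value of re-election would depend on beliefs about the bureaucrat, and the stakes would have to be recomputed.

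\appendix
\section{Appendix}

\subsection{Proof of Propositions~\ref{p:CB}--\ref{p:all}}

The policy rule is equivalent to a lottery that implements the bureaucrat's proposal with probability $\lambda$ and the politician's with probability $1-\lambda$, whether or not they agree.

\begin{step}[Stakes]\label{s:stakes}
In period~2 the bureaucrat proposes her favorite policy whatever the politician has done, so he proposes his. A good type favors the state and a bad type favors $y$. Thus $p_2=x$ occurs only in state $x$ and, given the types in office,
\begin{equation}\label{eq:second}
\Pr(p_2=x)=\rho(1-\lambda)\,\mathbf 1\{P\text{ good}\}+\rho\lambda\,\mathbf 1\{B\text{ good}\}.
\end{equation}
The expectation of $v(p_2,s_2)$ is a constant plus $d_x\Pr(p_2=x)$. A bad policymaker $j$ in office expects the rent $\mu^j[1-\Pr(p_2=x)]$. Suppose the incumbent is good with probability $z$. By \eqref{eq:second}, retaining him rather than replacing him adds $\kappa d_x(z-\pi)$ to the discounted value of $v$, whatever the bureaucrat's type. It adds $-\kappa\mu^B(z-\pi)$ to the payoff of a bad bureaucrat.

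Because $\kappa<1$, a good bureaucrat answers $x$ in state $x$ under any voting rule. So $p_1=x$ has positive probability, and by Bayes' rule an equilibrium is informative exactly when
\begin{equation}\label{eq:info}
\Pr(p_1=x\mid P\text{ good})-\Pr(p_1=x\mid P\text{ bad})>0 .
\end{equation}
Under \eqref{eq:info}, policy $y$ also has positive probability and lowers the voter's belief below $\pi$. The voter's unique best reply is then to re-elect after $x$ and only after $x$.

Fix this voting rule. A policymaker's stake, the gain from $p_1=x$ over $p_1=y$ in state $s$, is
\[
\begin{array}{lll}
 & \text{good type} & \text{bad type}\\[2pt]
\text{bureaucrat with belief }z\quad & d_s+\kappa d_x(z-\pi)\quad & -r_1^B-\kappa\mu^B(z-\pi)\\[2pt]
\text{politician} & G_s & M-r_1^P-m\,\mathbf 1\{B\text{ good}\}.
\end{array}
\]
Here $G_s$ is the entry above it at $z=1$, plus $\delta E$. The bad politician gives up $r_1^P$ for a second term worth $\delta[E+\mu^P(1-\rho\lambda\mathbf 1\{B\text{ good}\})]$.
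\end{step}

\begin{step}[Bureaucrats]\label{s:bur}
Answering $x$ rather than $y$ raises the probability of policy $x$ by $\lambda$, so a bureaucrat follows the sign of her stake. By (C1) and Bayes' rule, $z\ge\pi$ after the expected proposal. By (C2), $z=0$ after the revealing one.

Hence a bad bureaucrat answers the expected proposal with $y$. She answers the revealing proposal with $x$ exactly when $r_1^B<\kappa\pi\mu^B$, which has probability $\xi$. A good bureaucrat answers $x$ in state $x$, and answers $y$ to the revealing proposal in state $y$. After the expected proposal in state $y$, her stake is $d_x[\kappa(z-\pi)-\Delta]$.
\end{step}

\begin{step}[Politicians]\label{s:pol}
Let $\sigma_s\in\{0,1\}$ indicate that the good politician proposes $x$ in state $s$, so that $\sigma_y=\sigma$. Put $e_x=0$ and $e_y=e$. By Step~\ref{s:bur}, a switch from the revealing to the expected proposal changes the probability of the answer $x$ by $e_s$ for a good bureaucrat and by $-\xi$ for a bad one. The politician's own proposal is implemented with probability $1-\lambda$. Proposing $x$ rather than $y$ therefore changes the probability of policy $x$ by
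\begin{equation}\label{eq:lev}
L_s=1-\lambda+(2\sigma_s-1)(e_s\beta\lambda-w),\qquad K_s=1-\lambda+(2\sigma_s-1)e_s\lambda,
\end{equation}
on average and against a good bureaucrat, respectively. These are the values in Section~\ref{sec:eq} provided that $\sigma_x=1$, which Step~\ref{s:voter} proves.

Now multiply leverage by stake and average over the bureaucrat's type. The bad politician gains $L_s(M-r_1^P)-\beta mK_s$ from proposing $x$. He is indifferent at no more than one rent, because $K_s=0$ forces $\sigma_s=0$, $e_s=1$, and $\lambda=1/2$, and then $L_s>0$. So his rule is unique and he proposes $x$ with the probability $\gamma_s$ in \eqref{eq:gamma}. The good politician gains $L_sG_s$, so his proposal is optimal exactly when
\begin{equation}\label{eq:IC}
(2\sigma_s-1)L_sG_s\ge0 .
\end{equation}
\end{step}

\begin{step}[The voter]\label{s:voter}
The incumbent's type affects $p_1$ only through his proposal. The left side of \eqref{eq:info} is therefore
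\[
\rho(\sigma_x-\gamma_x)L_x+(1-\rho)(\sigma_y-\gamma_y)L_y .
\]
In an IE, the term of some state $s$ is positive. In that state $(2\sigma_s-1)L_s>0$, so \eqref{eq:IC} gives $G_s\ge0$. If $s=y$, then $G_x>G_y\ge0$, and \eqref{eq:IC} in state $x$ gives $(2\sigma_x-1)L_x\ge0$. Whichever state $s$ is, we thus have $G_x\ge0$ and $(2\sigma_x-1)L_x\ge0$. But $\sigma_x=0$ would make $L_x=1-\lambda+w>0$ by \eqref{eq:lev}. Hence $\sigma_x=1$ and $L_x\ge0$, and the displayed sum is $I$.
\end{step}

\noindent{\bf Completeness.} The four steps show that every IE is regular and that $(\sigma,e)$ determines all strategies. When $(\sigma,e)=(1,0)$, the bad politician follows the same rule in both states, since $(L_y,K_y)=(L_x,K_x)$. This proves Proposition~\ref{p:all}.

\medskip
\noindent{\bf Existence.} Given $(\sigma,e)$, take the profile just described, with beliefs from Bayes' rule and (C2). The bureaucrat's belief after the expected proposal in state $y$ is $\Pi$, so the good bureaucrat's stake there is $d_x(T-\Delta)$. Every choice is optimal by construction except this one, the good politician's, and the voter's. By the four steps, the profile is an IE if and only if
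\begin{itemize}[noitemsep]
\item[(a)] $G_x\ge0$, $L_x\ge0$, and $(2\sigma-1)L_yG_y\ge0$;
\item[(b)] $\Delta\ge T$ when $e=0$, and $\Delta\le T$ when $e=1$;
\item[(c)] $I>0$.
\end{itemize}
When $e=1$, condition (b) and $\Delta>0$ force $\Pi>\pi$, that is, $\gamma_y\ne\sigma$. It remains to read off the rows of Table~\ref{tab:classes}.

\emph{Proposition~\ref{p:CB}.} Here $I=(1-\gamma_x)L_x$, so (c) says that $L_x>0$ and $\bar R>t_x$. Since $L_y=L_x$, (a) then reduces to $G_y\ge0$.

\emph{Proposition~\ref{p:PB}.} Here $L_y>L_x$, so (a) says that $L_x\ge0$ and $G_y\ge0$. Then $L_y>0$, and (b) gives $\gamma_y<1$. This yields both (c) and $\bar R>t_y$.

\emph{Propositions~\ref{p:SF} and~\ref{p:FSV}.} The last part of (a) says $G_y\le0$ in the stand-firm class, where $L_y>0$. It says $L_y\ge0$ in the forcing class, where $G_y<0$. In both classes (c) gives $\rho(1-\gamma_x)L_x>(1-\rho)\gamma_yL_y\ge0$, so $L_x\ge0$ is redundant.

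\emph{Proposition~\ref{p:ASV}.} Here $G_y\ge0$ makes $G_x\ge0$ redundant. If $L_y<0$, then (c) follows from $L_x\ge0$ and from $\gamma_y>0$, which (b) ensures. \qed

\subsection{Proof of Propositions~\ref{p:jump} and~\ref{p:select}}

In both propositions $0<E\le1$, since $E=1-\kappa(1-\pi)$ at $\lambda=\ell$. Assumption~U gives $M=1+E$, $m=\rho\lambda$, and $w=\tfrac12\lambda(1-\beta)\rho\pi(1-\lambda)$. In the PECB and NPE-SF profiles, $K_s=1-\lambda$ and $L_s\ge1-\lambda-w\ge\beta(1-\lambda)$. Hence $t_s\in(E,1+E)\subset(0,2)$, and
\begin{equation}\label{eq:unif}
\gamma_sL_s=\tfrac12\bigl[(1+E)L_s-\beta\rho\lambda(1-\lambda)\bigr].
\end{equation}

\noindent{\bf Welfare.} Welfare under each profile is continuous in $\lambda$, so the jump is the difference between the two at $\ell$. The profiles coincide in state $x$. In state $y$, Step~\ref{s:stakes} shows that policy $x$ rather than $y$ costs the voter $1-\kappa(1-\pi)=E$ under a good incumbent and $1+\kappa\pi$ under a bad one, whatever the bureaucrat's type.

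In that state a good incumbent delivers $x$ with probability $1-\lambda$ in the PECB, and never in the NPE-SF. A bad incumbent does so with probability $w+\gamma_yL_y$ in the PECB and $\gamma_yL_y$ in the NPE-SF, each computed from its own row. As $L_y$ rises by $2w$ between the rows, \eqref{eq:unif} shows that his probability rises by $(1+E)w-w=Ew$. Weighting these changes by their costs and probabilities gives the stated jump. It is positive because $w<\pi(1-\lambda)$ and $(1-\pi)(1+\kappa\pi)<1$.

\medskip
\noindent{\bf Selection.} With $E=1$ we have $G_y>0$, $\Delta=1>T$, $L_x>0$, and $t_x<2$, so a PECB exists. Retaining a good incumbent raises the probability of a good second-period politician by $1-\pi$, and retaining a bad one lowers it by $\pi$. That probability is therefore $\pi+\pi(1-\pi)I$. By \eqref{eq:unif}, $I=(1-\gamma_x)L_x=\tfrac12\beta\rho\lambda(1-\lambda)$. \qed

\subsection{Counterexamples and conventions}\label{app:examples}

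This part is not used in the proofs above. In the examples, $\delta=1$, $\beta=\pi=\rho=1/2$, $d_x=240$, $d_y=-10$, and $\mu^B=2$. The distribution $F^B$ is uniform on $[0,1]$ and $F^P$ is uniform on $[0,\bar R]$. Thus $\Delta=1/24$ and $\xi=\kappa=(1-\lambda)/2$.

\medskip
\noindent{\bf The superfluous conditions.} Table~\ref{tab:ex} evaluates the subversive profile at three parameter vectors. In each, $G_x=G_y+250>0$ and $\Delta<T$.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & Example 1 & Example 2 & Example 3\\
\midrule
$(\lambda,\mu^P,E)$ & $(1/2,\,28,\,-23)$ & $(1/2,\,28,\,-23)$ & $(3/4,\,13,\,1)$\\
$\bar R$ & $4$ & $11/2$ & $22$\\
\midrule
$G_y$ & $-3$ & $-3$ & $6$\\
$(L_x,L_y)$ & $(7/16,\,5/16)$ & $(7/16,\,5/16)$ & $(13/64,\,-5/64)$\\
$(t_x,t_y)$ & $(1,\,5)$ & $(1,\,5)$ & $(11,\,-8/5)$\\
$(\gamma_x,\gamma_y)$ & $(1/4,\,1)$ & $(2/11,\,10/11)$ & $(1/2,\,1)$\\
$T$ & $1/8$ & $5/48$ & $1/16$\\
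$I$ & $1/128$ & $13/352$ & $23/256$\\
\bottomrule
\end{tabular}
\caption{Equilibria excluded by the original conditions.}
\label{tab:ex}
\end{table}

Examples 1 and 2 are NPE-FSV by Proposition~\ref{p:FSV}. The first has $\bar R<t_y$. The second has interior cutoffs in both states and $n_x=9/22<10/22=n_y$. Their negative office rents, which the model allows, are unavoidable in this class, since $\Delta\le T\le\kappa(1-\pi)$ gives $\delta E\le G_y<0$. Example~3 is an NPE-ASV by Proposition~\ref{p:ASV}, and it has $t_y<0$.

\medskip
\noindent{\bf Existence does not need the conventions.} Each class prescribes the proposals of good policymakers outright, so (C1) does not restrict it. Consider an equilibrium in one of the classes with arbitrary off-path beliefs. By \eqref{eq:info}, the revealing proposal has positive probability in some state. There Bayes' rule gives $z=0$, so the bad bureaucrat follows the rule of Step~\ref{s:bur}. By regularity she follows it in the other state too. The good bureaucrat matches the state after a revealing proposal, which is also optimal at $z=0$. Resetting off-path beliefs to zero therefore preserves the equilibrium.

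\medskip
\noindent{\bf Completeness needs (C2).} Take $\lambda=1/2$, $\mu^P=28$, $E=0$, and $\bar R=97/4$. Let play in state $x$ be as in a PECB, so that $L_x=7/16$ and $t_x=24<\bar R$. In state $y$, let both politicians propose $x$, and let both bureaucrats hold the belief $\pi$ and answer $y$ after either proposal. These answers are optimal and give $L_y=K_y=1/2$. Proposing $x$ is optimal too, because $G_y=20$ and the bad politician gains $(49/2-r_1^P)/2>0$. Condition \eqref{eq:info} holds through state $x$, so this is a PE. It is not regular, as the bad bureaucrat's answer to $y$ depends on the state.

\end{document}
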